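# A Nested Two-Step Projection Method for Nonlinear Monotone Equations with Clustered Jacobian Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much a derivative-free method for nonlinear monotone equations can gain from clustered Jacobians. Let $F$ be monotone and Lipschitz on $\mathbb R^n$. Suppose that, at every point, the singular values of all its Clarke Jacobians lie in $m$ fixed disjoint intervals $[a_i,b_i]\subset(0,\infty)$, listed in increasing order. The Jacobians need not be symmetric or continuous, and their singular vectors may vary. We construct a nested two-step projection method which, given the intervals and any starting point, reduces the error by a factor $\varepsilon\le1/2$ within $C^mW\ln(1/\varepsilon)$ evaluations of $F$. Here $C$ is a large absolute constant and $W=\prod_i(b_i/a_i)\prod_{i\ge2}(1+\ln(a_i/b_{i-1}))$, so each gap between clusters costs only a logarithm. If only $b_m$ is known, it suffices to add $\ln^2(2b_m/a_1)$ to $\ln(1/\varepsilon)$. When $b_i\ge2a_i$ for all $i$, the first bound is optimal among deterministic methods in high dimension, up to a factor $C^m$. The main tool is a rigidity theorem: the Yosida approximation of $F$ is almost constant while its parameter crosses the interior of a wide gap. The bound fails if clustering is required only at points of differentiability.

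**Keywords:** nonlinear monotone equations; projection method; derivative-free method; clustered singular values; evaluation complexity

**MSC:** 65H10; 47H05; 65K15; 65Y20; 90C56

## 1. Introduction

Saddle point problems, equilibrium models and regularized inverse problems all lead to large systems of nonlinear equations. Their Jacobians are often nonsymmetric and expensive to form, and they may act on several widely separated scales. It is therefore important to know what such a separation costs a method that can only evaluate the residual.

Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and $L$-Lipschitz, and let $\Lambda$ be closed and convex. We consider the problem
$$F(x^*)=0,\qquad x^*\in\Lambda, \tag{1}$$
and measure cost by the number of evaluations of $F$.

Barzilai and Borwein [1] proposed replacing the Hessian in Newton's method by a multiple of the identity, and La Cruz and Raydan [2] carried this idea over to equations. Zhang and Zhou [3] combined it with the hyperplane projection of Solodov and Svaiter [4], and Yu et al. [5] added convex constraints. Awwal et al. [6] then introduced a two-step spectral projection method. They expect spectral steps to work well when the Jacobians are nearly symmetric and have clustered eigenvalues. Their convergence theorem, however, gives no rate and makes no use of clustering.

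The general complexity theory does not use clustering either. The extragradient method of Korpelevich [7] needs $O((L/\mu)\ln(1/\varepsilon))$ evaluations for a $\mu$-strongly monotone mapping [8]. Its anchored version, due to Yoon and Ryu [9], finds a residual of norm $\varepsilon$ in $O(L\|x_0-x^*\|/\varepsilon)$ evaluations. Without further structure, linear dependence on $L$ is unavoidable [10].

For symmetric linear systems, the benefit of clustering is classical [11]. The nonsymmetric case is more delicate, because evaluations of $F$ give no products with the transposed matrix. In general, neither clustered eigenvalues [12] nor clustered singular values [13] ensure fast convergence. Recently, Chen et al. [14] studied transpose-free linear solvers in terms of an angular gap in the spectrum.

For nonlinear problems, Gear and Kevrekidis [15] alternated short and long steps to integrate stiff differential equations with spectral gaps. Azizian et al. [16] and Goujaud et al. [17] obtained rates from the shape of the spectrum, for linear problems or near a solution. The closest global result known to us is that of Kelner et al. [18]. They minimize a sum of $m$ strongly convex functions acting on fixed, mutually orthogonal subspaces. For fixed $m$, their cost is polylogarithmic in the separation of the scales, and they prove a nearly matching lower bound. Their analysis uses both an objective function and a fixed decomposition of the space. Problem (1) provides neither.

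Motivated by these works, we show that monotonicity together with clustered *singular values* is enough. For clusters $[a_1,b_1],\dots,[a_m,b_m]$, put
$$V=\prod_{i=2}^m\frac{b_i}{a_i}\Big(1+\ln\frac{a_i}{b_{i-1}}\Big),\qquad W=\frac{b_1}{a_1}\,V\quad\text{if }a_1>0. \tag{2}$$
Suppose that these clusters contain the singular values of all Clarke Jacobians on $\mathbb R^n$, and that $a_1>0$. Theorem 2 shows that $C^mW\ln(1/\varepsilon)$ evaluations suffice when the clusters are known, and that they can be learned during the run at an additive cost. Theorem 4 gives a deterministic lower bound that matches up to $C^m$ when $b_i\ge2a_i$. Consequently, in the worst case over all dimensions, nonlinear monotone equations are no harder than affine ones whose singular values may differ from the prescribed set by an absolute factor (Corollary 1).

The main new ingredient is Theorem 1. The algorithm uses several known devices: the relative error test and correction steps of Solodov and Svaiter [19,20], recursive regularization [21,22], and the interleaving of long and short steps [15,18]. Our constants are large, and we make no claim about practical speed.

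Norms are Euclidean or spectral, and $C$ denotes an absolute constant that may change between occurrences. Section 2 presents the method and its analysis. Section 3 gives lower bounds and comparisons, Section 4 gives applications, and Section 5 concludes.

## 2. Nested Two-Step Scheme and Its Convergence Analysis

We first fix the terminology.

**Definition 1.** *Let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz.*

*(i) $F$ is monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$.*

*(ii) The Clarke Jacobian $\partial F(x)$ is the convex hull of all limits of $F'(x_j)$, where $x_j\to x$ through points of differentiability. For a $C^1$ mapping it is $\{F'(x)\}$.*

*(iii) An interval $(a,b)$ with $0\le a<b<\infty$ is a gap of $F$ if no $A\in\partial F(x)$, $x\in\mathbb R^n$, has a singular value in $(a,b)$.*

**Assumption 1.** *Problem (1) satisfies the following conditions.*

*(i) It has a solution $x^*$.*

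*(ii) $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$.*

*(iii) There are numbers $0\le a_1\le b_1<a_2\le b_2<\dots<a_m\le b_m=L$, with $b_1>0$, such that the singular values of every $A\in\partial F(x)$, $x\in\mathbb R^n$, lie in $\bigcup_i[a_i,b_i]$.*

We use three standard facts.

**(F1)** If $F$ is monotone and continuous and $s>0$, then $F+sI$ is bijective [23]. Expanding the square gives
$$\max\{\|F(p)-F(p')\|,\ s\|p-p'\|\}\le\|F(p)-F(p')+s(p-p')\|. \tag{3}$$
If $F(p)+s(p-x)=0$, we call $F_s(x)=F(p)=s(x-p)$ the Yosida approximation of $F$ at $x$. Taking $p'=x$ in (3) gives $\|F_s(x)\|\le\|F(x)\|$.

**(F2)** Suppose that $G-tI$ is monotone for some $t\ge0$, that $G(\bar x)=0$, and that $G(p)+\rho(p-x)=0$ with $\rho>0$. Then $\rho\langle x-p,p-\bar x\rangle\ge t\|p-\bar x\|^2$, and hence
$$\|p-x\|\le\|x-\bar x\|,\qquad \|p-\bar x\|\le\frac{\rho}{\rho+t}\|x-\bar x\|. \tag{4}$$

**(F3)** Let $H:\mathbb R^n\to\mathbb R^n$ be Lipschitz, and let all singular values of all matrices in $\partial H(x)$, $x\in\mathbb R^n$, be at least $\gamma>0$. Then $H$ is a homeomorphism of $\mathbb R^n$ with a locally Lipschitz inverse [24,25]. The derivative of $H^{-1}$ has norm at most $1/\gamma$ almost everywhere, so $\|H(x)-H(y)\|\ge\gamma\|x-y\|$.

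The first lemma shows that a gap forces the Cayley transform of a monotone matrix to be nearly symmetric, however nonsymmetric the matrix is.

**Lemma 1.** *Let $0<\eta<1$. Suppose that $\langle Au,u\rangle\ge0$ for all $u$ and that $A$ has no singular value in $(\eta,1/\eta)$. Then there is a symmetric orthogonal matrix $S$ with*
$$\|(I-A)(I+A)^{-1}-S\|\le12\eta.$$

**Proof of Lemma 1.** Put $B=(I+A)^{-1}$ and $M=(I-A)B=2B-I$. By monotonicity, $B$, $AB$ and $M$ have norm at most one.

Let $P$ be the orthogonal projector onto the span of the right singular vectors with singular values at most $\eta$. Then $\|AP\|\le\eta$ and $\|(I-P)u\|\le\eta\|Au\|$ for all $u$. Therefore
$$\|P-BP\|=\|BAP\|\le\eta,\qquad \|(I-P)B\|\le\eta\|AB\|\le\eta.$$
It follows that $B=P+X+E$, where $X=PB(I-P)$ and $\|E\|\le2\eta$.

Put $S=2P-I$. Then $SM=I+2X+2SE$, and $\|SM\|\le1$ gives $\langle Xu,u\rangle\le2\eta\|u\|^2$. Taking $u$ to be a sum of unit vectors from the ranges of $P$ and $I-P$ yields $\|X\|\le4\eta$. (If either range is trivial, $X=0$.) Hence $\|M-S\|=2\|X+E\|\le12\eta$. □

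The next lemma turns this pointwise statement into a global one.

**Lemma 2.** *Let $F$ be monotone and Lipschitz with a gap $(a,b)$. For $r>0$, put $\eta_r=\max\{a/r,r/b\}$. Let $p_0,p_1,p_2\in\mathbb R^n$, and let $D$ be the diameter of the three points $u_i=p_i+F(p_i)/r$. Then*
$$|\langle p_1-p_0,\ F(p_2)-F(p_0)\rangle|\le6r\sqrt{\eta_r}\,D^2. \tag{5}$$

**Proof of Lemma 2.** Replacing $F$ by $F/r$, we may assume that $r=1$. Write $\eta=\eta_r$. By (3), the left side of (5) is at most $D^2$, so we may assume that $\eta<1/36$. Put $\delta=12\eta<1/3$.

Every $A\in\partial F(x)$ satisfies the hypotheses of Lemma 1. Thus $M=(I-A)(I+A)^{-1}$ has singular values in $[1-\delta,1]$ and $\|M-M^T\|\le2\delta$. In particular, the singular values of $I-A=M(I+A)$ are at least $1-\delta$.

By (F3), both $I+F$ and $I-F$ are bi-Lipschitz bijections, and hence so is $Q=(I-F)\circ(I+F)^{-1}$. Such maps preserve null sets, so the chain rule applies almost everywhere. It shows that $Q'$ is almost everywhere one of the matrices $M$, and that $(Q^{-1})'$ is almost everywhere the inverse of one. Consequently,
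$$(1-\delta)\|u-u'\|\le\|Q(u)-Q(u')\|\le\|u-u'\|\qquad\text{for all }u,u'. \tag{6}$$

Put $h_i=u_i-u_0$ and $k_i=Q(u_i)-Q(u_0)$. Since $2p_i=u_i+Q(u_i)$ and $2F(p_i)=u_i-Q(u_i)$,
$$4\langle p_1-p_0,F(p_2)-F(p_0)\rangle=\big[\langle h_1,h_2\rangle-\langle k_1,k_2\rangle\big]+\big[\langle k_1,h_2\rangle-\langle h_1,k_2\rangle\big]. \tag{7}$$
By (6), $Q$ decreases each squared side length of the triangle $u_0u_1u_2$ by an amount in $[0,2\delta D^2]$. By polarization, the first bracket has absolute value at most $2\delta D^2$.

For the second bracket, let $[u,u']$ be a side of the triangle and put $w=(1-\theta)u+\theta u'$ with $\theta\in[0,1]$. By (6),
$$\begin{aligned}
&\|Q(w)-(1-\theta)Q(u)-\theta Q(u')\|^2\\
&\quad=(1-\theta)\|Q(w)-Q(u)\|^2+\theta\|Q(w)-Q(u')\|^2-\theta(1-\theta)\|Q(u)-Q(u')\|^2\\
&\quad\le\theta(1-\theta)\big(\|u-u'\|^2-\|Q(u)-Q(u')\|^2\big)\le\delta D^2/2.
\end{aligned}$$
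Thus the circulation $\oint\langle Q(u),du\rangle$ around the triangle differs by at most $3\sqrt{\delta/2}\,D^2$ from its trapezoidal approximation. That approximation equals $\frac12[\langle k_1,h_2\rangle-\langle h_1,k_2\rangle]$.

On the other hand, $\|Q'-(Q')^T\|\le2\delta$ almost everywhere, and the triangle has area at most $D^2/2$. Applying Stokes' theorem to mollifications of $Q$ and passing to the limit bounds the absolute value of the circulation by $\delta D^2$.

Hence the absolute value of (7) is at most $(4\delta+6\sqrt{\delta/2})D^2\le24\sqrt\eta\,D^2$. □

**Remark 1.** *The principle that near-isometries are nearly affine goes back to John [26]. It is not sufficient here, since every skew-symmetric linear mapping satisfies (6) with $\delta=0$, whatever its singular values. The circulation estimate supplies the missing information.*

We can now prove the rigidity theorem.

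**Theorem 1.** *Let $F$ be monotone and Lipschitz on $\mathbb R^n$ with a gap $(a,b)$. If $s>t>0$ and $s/t$ is a power of two, then for every $x$,*
$$\|F_s(x)-F_t(x)\|\le1000\Big(\sqrt{a/t}+\sqrt{s/b}\Big)\|F(x)\|. \tag{8}$$

**Proof of Theorem 1.** Put $\phi=\|F(x)\|$ and $d(r)=\|F_r(x)-F_{r/2}(x)\|\le2\phi$. We claim that for every $r>0$,
$$d(r)\le\tfrac12d(2r)+72\sqrt{\eta_r}\,\phi. \tag{9}$$
By scaling, assume that $r=1$. Let $v_0=F_1(x)$, $v_1=F_2(x)$ and $v_2=F_{1/2}(x)$. Then $v_i=F(p_i)$, where
$$p_0=x-v_0,\qquad p_1=x-v_1/2,\qquad p_2=x-2v_2.$$
The vector $q=3v_0-v_1-2v_2$ has two representations:
$$q=-(v_1-v_0)-2(v_2-v_0)=2(p_1-p_0)+(p_2-p_0). \tag{10}$$

If $q\ne0$, use (F1) to choose $p_3$ and $v_3=F(p_3)$ with $p_3+v_3=x+\phi q/\|q\|$. All four points $p_i+v_i$ lie within distance $\phi$ of $p_0+v_0=x$, and
$$\phi\|q\|=\langle q,p_3-p_0\rangle+\langle q,v_3-v_0\rangle.$$
Insert the first representation in (10) into the first inner product, and the second representation into the second. Lemma 2 applies to every resulting term, and the absolute values of the coefficients sum to $6$. Hence $\phi\|q\|\le36\sqrt{\eta_r}\,(2\phi)^2$. Since $q=2(v_0-v_2)-(v_1-v_0)$, this proves (9).

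Now iterate (9). As $d$ is bounded and $\eta_{2^jr}\le2^j\eta_r$,
$$d(r)\le72\sqrt{\eta_r}\,\phi\sum_{j\ge0}2^{-j/2}\le250\Big(\sqrt{a/r}+\sqrt{r/b}\Big)\phi.$$
Summing over $r=2t,4t,\dots,s$ gives (8). □

Thus a strongly regularized equation, which is cheap to solve, predicts the value of $F$ at the solution of a weakly regularized one. We now build the scheme on this observation. From here on, $F$ is monotone and $L$-Lipschitz, and we fix
$$\sigma=1/32,\qquad K=2^{32}.$$

**Definition 2.** *The levels are the numbers $32L\cdot2^{-j}$, $j=0,1,\dots$. A mapping of level $t$ is a mapping $G(z)=F(z)+tz-y$ with $y\in\mathbb R^n$. A step for $G$ from $x$ is a point $z$ such that*
$$\|G(z)\|\le\sigma t\|z-x\|. \tag{11}$$

Let $\bar x$ be the zero of $G$. By (3), $t\|z-\bar x\|\le\|G(z)\|$ for every $z$. Hence a step satisfies
$$\|z-\bar x\|\le\sigma\|z-x\|,\qquad(1-\sigma)\|z-x\|\le\|x-\bar x\|. \tag{12}$$
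For the same reason, the following condition is sufficient for (11):
$$\|G(z)\|\le\tfrac12\sigma t\|x-\bar x\|. \tag{13}$$

Suppose that a routine computes steps $z$, together with $F(z)$, for all mappings of level $s$. If $G$ has level $c\le s$, then $G+(s-c)(\cdot-x)$ has level $s$. We write $z=T_s(G,x)$ for the computed step for this mapping from $x$, so that
$$\|G(z)+(s-c)(z-x)\|\le\sigma s\|z-x\|. \tag{14}$$

The following two-step procedures use $T_s$ to treat a mapping $G$ of a lower level $t$, starting from $x$. Put $\ell=\log_2(s/t)$.

**Walk$(s,t)$.** For $c=t,2t,\dots,s/2$, perform one stage as follows. Repeat
$$z\leftarrow T_s(G,x),\qquad x\leftarrow x-\frac{G(z)}{s-c} \tag{15}$$
$28s/c$ times, and then replace $G$ by $G+c(\cdot-x)$, which has level $2c$. After the last stage, return $T_s(G,x)$.

**Jump$(s,t)$.** Perform seven cycles of
$$z_0=x,\qquad z_{j+1}=T_s(G,z_j)\quad(0\le j\le\ell+1),\qquad x\leftarrow z_{\ell+2}-\frac{G(z_{\ell+2})}{t}. \tag{16}$$
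Return the point $z_{\ell+2}$ of the last cycle.

The last update in (16) is a long spectral step, in which the Jacobian of $G$ is replaced by $tI$. We call the jump *safe* if $(t/K,Ks)$ is a gap of $F$.

**Lemma 3.** *Walk$(s,t)$ returns a step for its input mapping from its input point, using at most $56s/t$ calls of $T_s$.*

**Proof of Lemma 3.** Consider an update $x\mapsto x^+$ in (15), and let $\bar x$ be the zero of the current $G$. By (14) and $c\le s/2$, we have $\|x^+-z\|\le2\sigma\|z-x\|$. Since $\langle G(z),z-\bar x\rangle\ge c\|z-\bar x\|^2$,
$$\begin{aligned}
\|x^+-\bar x\|^2&=\|x-\bar x\|^2-\|x-z\|^2+\|x^+-z\|^2-\frac2{s-c}\langle G(z),z-\bar x\rangle\\
&\le\|x-\bar x\|^2-\frac cs\big(\|x-z\|^2+\|z-\bar x\|^2\big)\le\Big(1-\frac c{2s}\Big)\|x-\bar x\|^2.
\end{aligned}$$
Each stage therefore multiplies the distance to its zero by at most $e^{-7}<\lambda:=10^{-3}$.

Let $G_j$ and $x_j$ be the mapping and the point after $j$ stages, and let $\bar x_j$ be the zero of $G_j$. Denote the output by $z=x_{\ell+1}$, and put $R=\|x_0-\bar x_0\|$. By (4), $\|x_{j+1}-\bar x_{j+1}\|\le\|x_{j+1}-\bar x_j\|$ for $j<\ell$. Hence $\|x_j-\bar x_j\|\le\lambda^jR$ for $j\le\ell$. Together with (12), this gives $\|x_{j+1}-x_j\|\le2\lambda^jR$ and $\|z-x_j\|\le3\lambda^jR$ for $j\le\ell$. Therefore
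$$\|G_0(z)\|\le\|G_\ell(z)\|+\sum_{j=1}^\ell2^{j-1}t\|z-x_j\|\le\Big(2\sigma(2\lambda)^\ell+\frac{3\lambda}{1-2\lambda}\Big)tR\le4\lambda tR,$$
which implies (13). The number of calls is $28(2s/t-2)+1\le56s/t$. □

**Lemma 4.** *Jump$(s,t)$ uses at most $21\log_2(s/t)$ calls of $T_s$. If it is safe, it returns a step for $G$ from its input point.*

**Proof of Lemma 4.** There are $7(\ell+2)\le21\ell$ calls. Assume that the jump is safe, and consider one cycle. Let $\bar x$ be the zero of $G=F+tI-y$, and let $p_j$ be the zero of $G+(s-t)(\cdot-z_j)$.

The mapping $H=F+(tz_j-y)$ differs from $F$ by a constant, so it has the same gaps. It satisfies $H(z_j)=G(z_j)$, and the zeros of $H+t(\cdot-z_j)$ and $H+s(\cdot-z_j)$ are $\bar x$ and $p_j$. As $2000/\sqrt K<\sigma$, Theorem 1 gives
$$\|F(p_j)-F(\bar x)\|=\|s(z_j-p_j)-t(z_j-\bar x)\|\le\sigma\|G(z_j)\|. \tag{17}$$

Put $\theta=t/s\le1/2$, $R_j=\|z_j-\bar x\|$ and $\Delta_j=\|z_{j+1}-z_j\|$. From (4), (12) and (14),
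$$\Delta_0\le2R_0,\qquad R_{j+1}\le(1-\theta)R_j+\sigma\Delta_j,\qquad\|G(z_{j+1})\|\le(1+\sigma)s\Delta_j.$$
By (12) and (17), we also have $(1-\sigma)\Delta_{j+1}\le\theta R_{j+1}+\sigma(1+\sigma)\Delta_j$, and so
$$\Delta_{j+1}\le2\theta R_{j+1}+\tfrac18\Delta_j. \tag{18}$$
It follows that
$$R_{j+1}+2\sigma\Delta_{j+1}\le(1+4\sigma\theta)\big((1-\theta)R_j+\sigma\Delta_j\big)+\tfrac\sigma4\Delta_j\le R_j+2\sigma\Delta_j.$$
Thus $R_j\le\frac98R_0$ for $j\le\ell+1$, and (18) yields $\Delta_j\le(2\cdot8^{-j}+\frac{18}7\theta)R_0$. Since $8^{-\ell}=\theta^3\le\theta/4$,
$$s\Delta_j\le4tR_0,\qquad\|G(z_{j+1})\|\le5tR_0\qquad(j=\ell,\ \ell+1). \tag{19}$$

The point $x^+$ produced by the long step satisfies $t(x^+-\bar x)=F(\bar x)-F(z_{\ell+2})$. By (3) and (14), $\|F(z_{\ell+2})-F(p_{\ell+1})\|\le\sigma s\Delta_{\ell+1}$. Hence (17) and (19) give
$$t\|x^+-\bar x\|\le\sigma\|G(z_{\ell+1})\|+\sigma s\Delta_{\ell+1}\le9\sigma tR_0\le tR_0/3.$$

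Six cycles therefore reduce the initial distance $R$ to at most $R/729$. By (19), the output $z$ of the seventh cycle has $\|G(z)\|\le5tR/729$, which implies (13). □

We now nest these procedures. At the top level $32L$, the point $z=x-G(x)/(32L)$ is a step, because $G(z)=F(z)-F(x)$. Computing $z$ and $F(z)$ takes two evaluations.

A *plan* for level $t$ is a chain of levels $32L=s_0>s_1>\dots>s_h=t$ in which each link is declared a walk or a jump. Each link uses the preceding part of the chain as its routine $T$. Only the top level evaluates $F$, so a run of the plan uses at most
$$2\prod_{\text{walks}}\frac{56s_{j-1}}{s_j}\ \prod_{\text{jumps}}21\log_2\frac{s_{j-1}}{s_j}$$
evaluations. We call this number the *cost* of the plan.

**Lemma 5.** *Under Assumption 1, every level $t$ has a plan with at most $2m-1$ links, only safe jumps, and cost at most $C^m\max\{1,b_1/t\}\,V$.*

**Proof of Lemma 5.** First let $t\le b_1$. For each $i\ge2$ with $a_i\ge4K^2b_{i-1}$, let $s_i'$ be the largest level not exceeding $a_i/K$, and let $t_i'$ be the smallest level not below $Kb_{i-1}$. Then $t_i'<s_i'$ and Jump$(s_i',t_i')$ is safe. Moreover,
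$$t_i'/s_i'\le4K^2b_{i-1}/a_i,\qquad21\log_2(s_i'/t_i')\le31\ln(a_i/b_{i-1}).$$

Complete these jumps to a plan by at most $m$ walks. For every omitted index $i$, we have $4K^2b_{i-1}/a_i>1$. Hence the product of the level ratios of the walks is at most
$$\frac{32L}t\prod_{i=2}^m\frac{4K^2b_{i-1}}{a_i}=32(4K^2)^{m-1}\,\frac{b_1}t\prod_{i=2}^m\frac{b_i}{a_i}.$$
This proves the bound.

If $t>b_1$, take the plan for the largest level not exceeding $b_1$ and cut it off at $t$. A shortened safe jump is safe, and the cost does not increase. □

The algorithm need not know which jumps are safe, because (11) can be checked without further evaluations. Below, $P_\Lambda$ is the projection onto $\Lambda$.

---

**Algorithm 1: Nested Two-Step Projection Method**

**Input:** $x_0\in\Lambda$ and $L$. Set $t_0=32L$, $\mathcal B=\emptyset$ and $k=0$.

**Step 1:** Choose a plan for level $t_k$ of least cost among those with no jump in $\mathcal B$.

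**Step 2:** Run it for $G=F+t_k(\cdot-x_k)$ from $x_k$. If any jump returns a point that is not a step for its own input, abandon the run, add that jump to $\mathcal B$, and return to Step 1. Otherwise, let $z_k$ be the output.

**Step 3:** If $F(z_k)=0$, stop. Otherwise, set
$$x_{k+1}=P_\Lambda\Big[x_k-\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k)\Big].$$

**Step 4:** If $k\ge1$ and $\|F(z_k)\|>\frac12\|F(z_{k-1})\|$, set $t_{k+1}=t_k/2$. Otherwise, set $t_{k+1}=t_k$. Increase $k$ by one and return to Step 1.

---

**Remark 2.** *(i) Step 1 is a shortest path problem on the levels and requires no evaluation of $F$.*

*(ii) Each link stores a bounded number of vectors. The plan of Lemma 5 therefore stores $O(m)$ vectors and no matrix.*

*(iii) If Step 3 stops, then (11) forces $z_k=x_k$, so $x_k$ solves (1).*

**Theorem 2.** *Let Assumption 1 hold with $a_1>0$, and let $0<\varepsilon\le1/2$.*

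*(i) From any $x_0\in\Lambda$, Algorithm 1 finds $x_k\in\Lambda$ with $\|x_k-x^*\|\le\varepsilon\|x_0-x^*\|$ within*
$$C^m\,W\Big(\ln\frac1\varepsilon+\ln^2\frac{2L}{a_1}\Big)$$
*evaluations of $F$.*

*(ii) If the intervals are known, start at the level $t_0\in(a_1/8,a_1/4]$ and use the plan of Lemma 5. Then $C^mW\ln(1/\varepsilon)$ evaluations suffice.*

**Proof of Theorem 2.** By Lemma 3 and the test in Step 2, each $z_k$ is a step. Put $e_k=\|x_k-x^*\|$ and $f_k=\|F(z_k)\|$. From (11), (12) and (4),
$$(1-\sigma)t_k\|z_k-x_k\|\le f_k\le(1+\sigma)t_k\|z_k-x_k\|\le\tfrac{33}{31}t_ke_k. \tag{20}$$

The point in brackets in Step 3 is the point of the line $x_k+\mathbb RF(z_k)$ nearest to $z_k$. Comparing it with $x_k-F(z_k)/t_k$ shows that its distance from $z_k$ is at most $\sigma\|z_k-x_k\|\le f_k/(31t_k)$. Also, $\|z_k-x^*\|\le f_k/a_1$ by (F3). Since $P_\Lambda$ is nonexpansive,
$$e_{k+1}\le\Big(\frac1{31t_k}+\frac1{a_1}\Big)f_k. \tag{21}$$
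Combining (20) and (21), and using $t_{k+1}\le t_k$, we obtain
$$e_{k+1}\le\omega_ke_k,\qquad f_{k+1}\le\omega_kf_k,\qquad\text{where }\ \omega_k=\frac{33}{31}\Big(\frac1{31}+\frac{t_k}{a_1}\Big).$$
Put $\kappa=L/a_1$. Then $\omega_k\le35\kappa$ always, and $\omega_k\le1/3$ if $t_k\le a_1/4$.

In case (ii), the level never changes and $e_k\le3^{-k}e_0$. By Lemmas 4 and 5, no run is abandoned and each costs at most $C^mW$. This proves (ii).

In case (i), Step 4 can halve $t_k$ only if $t_{k-1}>a_1/4$. Hence $t_k>a_1/16$ for all $k$, and at most $J=10+\log_2\kappa$ levels occur. The inequality $f_k\le f_{k-1}/2$ therefore fails at most $J$ times. By (20) and (21), $f_0\le35Le_0$ and $e_{k+1}\le2f_k/a_1$. Thus
$$e_{k+1}\le2^{-k}(70\kappa)^{J+1}e_0,$$
and $C(\ln(1/\varepsilon)+\ln^2(2\kappa))$ completed runs suffice.

Each abandoned run adds a new pair of levels to $\mathcal B$, so there are at most $J^2$ such runs. By Lemma 4, no safe jump ever enters $\mathcal B$. The plan of Lemma 5 is thus always available in Step 1, and every run costs at most $C^mW$. This proves (i). □

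The same construction applies when the Jacobians may be singular.

**Theorem 3.** *Let Assumption 1 hold with known intervals, $a_1\ge0$ and $\Lambda=\mathbb R^n$. Given $R\ge\|x_0-x^*\|$ and $0<\varepsilon\le b_1R$, one can find $z$ with $\|F(z)\|\le\varepsilon$ within $C^mVb_1R/\varepsilon$ evaluations.*

**Proof of Theorem 3.** Take the level $t\in(\varepsilon/(4R),\varepsilon/(2R)]$, and run the plan of Lemma 5 once for $F+t(\cdot-x_0)$ from $x_0$. Inequality (20) does not require $a_1>0$, and it gives $\|F(z)\|\le2tR\le\varepsilon$. Lemma 5 bounds the cost. □

## 3. Lower Bounds and Comparison

This section has two parts. The first shows that $W$ is the correct measure of complexity, and the second examines the hypotheses. Throughout, $\Lambda=\mathbb R^n$ and the initial error is $\|x^*\|$. A deterministic method may choose its queries and its output as arbitrary functions of the earlier answers.

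We use the standard resisting oracle argument [10] in the following form.

**Lemma 6.** *Let $H:\mathbb R^r\to\mathbb R^r$, and let $\{0\}=E_0\subseteq\dots\subseteq E_N$ be subspaces with $H(E_k)\subseteq E_{k+1}$ for $k<N$. Let $\mu>0$ and $n\ge r+N+1$. For every deterministic method making $N$ evaluations, there is an $n\times r$ matrix $U$ with orthonormal columns such that the output $x_N$ for*
$$F(x)=UH(U^Tx)+\mu(I-UU^T)x$$
*satisfies $U^Tx_N\in E_N$.*

**Proof of Lemma 6.** Denote the queries by $x_0,\dots,x_{N-1}$. When $x_k$ is queried, $U$ has been defined on $E_k$. Extend it isometrically to $E_{k+1}$, choosing the new image directions orthogonal to $x_0,\dots,x_k$. After the output is announced, complete $U$ with directions orthogonal to $x_0,\dots,x_N$. The bound on $n$ allows these choices.

Then $\xi_k=U^Tx_k\in E_k$ for all $k$. The answer $F(x_k)=\mu x_k+U(H(\xi_k)-\mu\xi_k)$ depends only on the restriction of $U$ to $E_{k+1}$, so the construction is consistent. □

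The next estimate is essentially the Green function bound of Kelner et al. [18]. We include a short proof.

**Lemma 7.** *Let $a_1>0$ and $b_i\ge2a_i$ for all $i$, and put $E=\bigcup_i[a_i^2,b_i^2]$. Every polynomial $q$ of degree at most $d$ satisfies $|q(0)|\le\exp(C^md/W)\max_E|q|$.*

**Proof of Lemma 7.** Put $\alpha_i=a_i^2$ and $\beta_i=b_i^2$. Let $g$ be the Green function of $\mathbb C\setminus E$ with pole at infinity. Bernstein's lemma [27] states that $|q(0)|\le e^{dg(0)}\max_E|q|$.

It is classical [28] that $g$ is continuous and vanishes on $E$, and that on $\mathbb R\setminus E$,
$$|g'(\lambda)|=\frac{\prod_{j=2}^m|\lambda-c_j|}{\prod_{j=1}^m\sqrt{|\lambda-\alpha_j||\lambda-\beta_j|}}, \tag{22}$$
where $c_j\in(\beta_{j-1},\alpha_j)$. On $(\beta_{i-1},\alpha_i)$, write $g'(\lambda)=(c_i-\lambda)w(\lambda)$ with $w>0$. The integral of $g'$ over this interval is zero, so $c_i=\int\lambda w\big/\int w$.

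By (22) and $\beta_j\ge4\alpha_j$, the weight $w$ is a constant multiple of
$$[\lambda(\lambda-\beta_{i-1})(\alpha_i-\lambda)]^{-1/2}$$
times factors of the form $1-\xi$ or $(1-\xi)^{-1/2}$. These factors can be arranged in groups of at most eight, indexed by $h\ge1$, with $0\le\xi\le4^{-h}$ in group $h$. Their product therefore lies between two positive absolute constants. Consequently,
$$c_i\le C\,\frac{\pi\sqrt{\alpha_i}}{\alpha_i^{-1/2}\ln(\alpha_i/\beta_{i-1})}.$$
Since also $c_i\le\alpha_i$, we get $c_i\le Ca_i^2/(1+\ln(a_i/b_{i-1}))$. Finally,
$$g(0)=\int_0^{\alpha_1}|g'(\lambda)|\,d\lambda\le\frac{3a_1}{b_1}\prod_{i=2}^m\frac{4c_i}{3a_ib_i}\le\frac{C^m}W.\qquad\square$$

**Theorem 4.** *Let $a_1>0$, $b_i\ge2a_i$ for all $i$, and $n\ge2N+5$. For every deterministic method making $N$ evaluations, there is an affine mapping satisfying Assumption 1, with $\|x^*\|=1$, for which*
$$\|x_N-x^*\|\ge\exp(-C^mN/W).$$
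*Thus relative accuracy $\varepsilon$ requires at least $C^{-m}W\ln(1/\varepsilon)$ evaluations in high dimension.*

**Proof of Theorem 4.** Let $d=\lfloor N/2\rfloor$, and give the real polynomials of degree at most $d$ the maximum norm on $E$. The dual unit ball is the convex hull of the signed point evaluations. By Lemma 7 and Carathéodory's theorem, there are $\lambda_1,\dots,\lambda_{d+2}\in\bigcup_i[a_i,b_i]$ and real numbers $\gamma_j$ such that
$$q(0)=\sum_j\gamma_jq(\lambda_j^2)\quad(\deg q\le d),\qquad\Gamma:=\sum_j|\gamma_j|\le\exp(C^md/W).$$

Let $A$ be block diagonal with blocks $\lambda_j\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Let $\xi^*$ be a unit vector whose $j$th block has squared norm $|\gamma_j|/\Gamma$. Apply Lemma 6 with
$$H(\xi)=A(\xi-\xi^*),\qquad\mu=a_1,\qquad E_k=\operatorname{span}\{A\xi^*,\dots,A^k\xi^*\}.$$
The resulting $F$ satisfies Assumption 1, and its zero is $x^*=U\xi^*$.

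We have $\xi^*-U^Tx_N=p(A)\xi^*$ for a real polynomial $p$ with $\deg p\le N$ and $p(0)=1$. Write $\operatorname{Re}p(\mathrm i\lambda)=q(\lambda^2)$, so that $\deg q\le d$ and $q(0)=1$. By the Cauchy–Schwarz inequality,
$$\|x_N-x^*\|^2\ge\sum_j\frac{|\gamma_j|}\Gamma\,q(\lambda_j^2)^2\ge\Big(\frac{q(0)}\Gamma\Big)^2=\Gamma^{-2}.\qquad\square$$

The two bounds combine into a statement that does not involve $m$. For a nonempty compact set $\Sigma\subset(0,\infty)$, consider the monotone Lipschitz mappings whose Clarke Jacobians have all singular values in $\Sigma$. Let $\mathcal N(\Sigma,\varepsilon)$ be the least number of evaluations with which, in every dimension, some deterministic method guarantees relative accuracy $\varepsilon$ on this class. Let $\mathcal N_{\rm aff}(\Sigma,\varepsilon)$ be the same quantity for its affine members.

**Corollary 1.** *There is an absolute constant $M$ such that, for all such $\Sigma$ and all $0<\varepsilon\le1/2$,*
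$$\mathcal N_{\rm aff}(\Sigma,\varepsilon)\le\mathcal N(\Sigma,\varepsilon)\le\mathcal N_{\rm aff}(\Sigma^M,\varepsilon),\qquad\text{where }\ \Sigma^M=\bigcup_{\lambda\in\Sigma}[\lambda/M,M\lambda].$$

**Proof of Corollary 1.** The first inequality is immediate. For $M\ge2$, the set $\Sigma^M$ has finitely many components $[a_i/M,Mb_i]$, $i=1,\dots,m$, and $\Sigma\subseteq\bigcup_i[a_i,b_i]$. Replacing the intervals $[a_i,b_i]$ by these components multiplies $W$ by at least $(M^2/(1+2\ln M))^m$. For a sufficiently large absolute $M$, this absorbs the factors $C^m$ in Theorems 2(ii) and 4. □

We turn to the hypotheses. It is essential to impose clustering on the whole Clarke Jacobian. To show this, we use a smoothed maximum function of the kind employed by Guzmán and Nemirovski [29].

**Theorem 5.** *Let $N\ge1$, $\mu=1/(2(N+1)^2)$ and $n\ge2N+2$. For every deterministic method making $N$ evaluations, there is a piecewise affine monotone mapping with the following properties. Wherever its Jacobian exists, it is symmetric with eigenvalues in $\{\mu,1+\mu\}$. Nevertheless, $\|x_N-x^*\|>\mu^2\|x^*\|$.*

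**Proof of Theorem 5.** Let $\pi(\xi)$ be the projection of $\xi-(1,2,\dots,N+1)^T$ onto the unit simplex of $\mathbb R^{N+1}$, and put $H(\xi)=\mu\xi+\pi(\xi)$. Projection onto a polyhedron is monotone and piecewise affine, and its derivative is an orthogonal projector wherever it exists. Let $E_k$ be spanned by the first $k$ coordinate vectors.

We have $\pi_i=\max\{\xi_i-i-\vartheta,0\}$ for a scalar $\vartheta$. If $\xi\in E_k$ with $k\le N$, then $\pi_{k+1}\le1$ gives $\vartheta\ge-k-2$. Hence $\pi_i=0$ for $i\ge k+2$. Lemma 6 therefore applies, and it produces a mapping $F$ with the stated Jacobians.

For $\xi\in E_N$, the inequality $\pi_i>0$ implies $\xi_i>-(N+1)$. Since $\|\pi\|^2\ge1/(N+1)$,
$$\langle H(\xi),\pi\rangle\ge\|\pi\|^2-\mu(N+1)\ge\tfrac12\|\pi\|^2.$$
Thus $\|F(x_N)\|\ge1/(2\sqrt{N+1})$. As $F$ is $2$-Lipschitz, $\|x_N-x^*\|\ge1/(4\sqrt{N+1})>\mu$. Finally, $\|x^*\|\le\|F(0)\|/\mu=1/\mu$. □

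This class needs on the order of $\mu^{-1/2}$ evaluations or more to reach accuracy $\mu^2$. Under Assumption 1 with the same two clusters, $O(\ln^2(1/\mu))$ would suffice.

**Remark 3.** *Two classical examples (compare [12,13]) explain the other hypotheses. In both, apply Lemma 6 with $\mu=1$, coordinate subspaces, and $H(\xi)=A\xi-(1,0,\dots,0)^T$ on $\mathbb R^{2N}$.*

*(i) Singular values cannot be replaced by eigenvalues. If $A$ is the identity minus the lower shift, then $A$ is monotone and all its eigenvalues equal one. The solution is $(1,\dots,1)^T$, so the relative error after $N$ evaluations is at least $1/\sqrt2$.*

*(ii) Monotonicity cannot simply be dropped. If $A$ is the cyclic lower shift, all its singular values equal one, and the relative error is at least one.*

Table 1 compares the guarantees for fixed $m$ and known intervals. By Theorem 4, the square roots in its second row are unattainable for general monotone equations.

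**Table 1.** Evaluation bounds, omitting the factor $\ln(1/\varepsilon)$.

| Method | Problem class | Bound |
|---|---|---|
| Extragradient [7,8] | $a_1$-strongly monotone | $O(L/a_1)$ |
| Kelner et al. [18] | Gradient of a sum over fixed orthogonal subspaces | $O\big(\prod_i\sqrt{b_i/a_i}\,\ln^{m-1}(2L/a_1)\big)$ |
| Theorem 2(ii) | Assumption 1 with $a_1>0$ | $O(W)$ |

For the method of [6], Lemma 1 of that paper takes the shift in the second spectral parameter larger than $L$. With this choice, an iteration moves by at most $\|F(x_k)\|/L$. For $F(x)=\operatorname{diag}(a,L)x$ with $L/a$ large and a starting point on the first axis, halving the error then takes $\Omega(L/a)$ iterations, whereas $W=1+\ln(L/a)$.

## 4. Applications

**Nearly symmetric Jacobians.** We first treat the situation envisaged in [6]. Let $F$ be monotone and Lipschitz, and let $0<\lambda_1<\dots<\lambda_m$. Suppose that every Clarke Jacobian is within $\lambda_1/2$ of a symmetric matrix with eigenvalues in $\bigcup_i[\lambda_i,2\lambda_i]$. This matrix may depend on the point.

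By Weyl's inequality, the singular values lie in $\bigcup_i[\lambda_i/2,3\lambda_i]$. After merging overlapping intervals, Theorem 2(ii) gives the global bound
$$C^m\big(1+\ln(\lambda_m/\lambda_1)\big)^{m-1}\ln(1/\varepsilon).$$

**Rotating singular vectors.** Let $0<\gamma\le1/6$. On $\mathbb R^2$, put
$$S(u)=\begin{pmatrix}\cos\theta&\sin\theta\\\sin\theta&-\cos\theta\end{pmatrix},\qquad\theta=\tfrac\gamma2\ln(1+\|u\|^2),\qquad Q(u)=(1-2\gamma)S(u)u.$$
Then $\|Q'\|\le1-\gamma$ and $\|Q'-S\|\le3\gamma$. The formula $F(u+Q(u))=u-Q(u)$ defines a smooth monotone mapping with $F(0)=0$.

Its Jacobian sends $h+Q'h$ to $h-Q'h$, so the singular values lie in $[\gamma/2,2/\gamma]$. Taking $h$ to be each eigenvector of $S(u)$ in turn shows that one singular value is at most $2\gamma$ and the other is at least $1/(2\gamma)$. The eigenvectors of $S(u)$ turn through every angle as $u$ varies, so the weak and strong directions exchange places. Even so, $W=O(\ln(1/\gamma))$, while the condition number is of order $\gamma^{-2}$.

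**Stiff couplings and image restoration.** Consider $F(x)=\rho Bx+H(x)$, where $H$ is monotone and $2$-Lipschitz, and $B$ is a monotone matrix whose nonzero singular values lie in $[\nu,1]$. Assume that $F$ has a zero within distance $R$ of $x_0$ and that $\rho\nu\ge8$.

Weyl's inequality gives the clusters $[0,2]$ and $[\rho\nu-2,\rho+2]$. By Theorem 3, a residual of norm $\varepsilon\le2R$ costs
$$O\Big(\frac{\ln\rho}{\nu}\cdot\frac R\varepsilon\Big)$$
evaluations, compared with the general bound $O(\rho R/\varepsilon)$. The matrix $B$ may be skew-symmetric, as in Lagrangian systems.

Another instance is regularization by denoising [30],
$$F(x)=\rho E^T(Ex-y)+x-\mathcal D(x),$$
with a nonexpansive denoiser $\mathcal D$ whose Jacobian need not be symmetric. Here $\nu=1$ for inpainting and for an ideal low-pass blur. Splitting methods can exploit such structure when the two terms are available separately, whereas our method sees only their sum. We make no such claim for the piecewise affine $\ell_1$ reformulation used in [6]. By Theorem 5, clustering on each affine piece is not in itself enough.

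## 5. Conclusions

This paper shows that clustered singular values accelerate the solution of nonlinear monotone equations globally, without symmetry or a fixed decomposition of the space. The clusters must be fixed and must contain the singular values of all Clarke Jacobians on $\mathbb R^n$. When they are bounded away from zero and satisfy $b_i\ge2a_i$, the deterministic complexity in high dimension is $W\ln(1/\varepsilon)$ up to a factor $C^m$. A nested two-step projection method attains this bound, and it can learn the gaps at an additive cost.

The constants in our analysis are far too large to predict practical performance, and no numerical experiments are reported. Reducing the constants, and treating clusters whose positions vary with the point, are natural next steps.

## References

1. Barzilai, J.; Borwein, J.M. Two-point step size gradient methods. *IMA J. Numer. Anal.* **1988**, *8*, 141–148.
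2. La Cruz, W.; Raydan, M. Nonmonotone spectral methods for large-scale nonlinear systems. *Optim. Methods Softw.* **2003**, *18*, 583–599.
3. Zhang, L.; Zhou, W. Spectral gradient projection method for solving nonlinear monotone equations. *J. Comput. Appl. Math.* **2006**, *196*, 478–484.
4. Solodov, M.V.; Svaiter, B.F. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*; Springer: Boston, MA, USA, 1998; pp. 355–369.
5. Yu, Z.; Lin, J.; Sun, J.; Xiao, Y.; Liu, L.; Li, Z. Spectral gradient projection method for monotone nonlinear equations with convex constraints. *Appl. Numer. Math.* **2009**, *59*, 2416–2423.
6. Awwal, A.M.; Wang, L.; Kumam, P.; Mohammad, H. A two-step spectral gradient projection method for system of nonlinear monotone equations and image deblurring problems. *Symmetry* **2020**, *12*, 874.
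7. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **1976**, *12*, 747–756.
8. Tseng, P. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.* **1995**, *60*, 237–252.
9. Yoon, T.; Ryu, E.K. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In Proceedings of ICML, 2021.
10. Nemirovsky, A.S. Information-based complexity of linear operator equations. *J. Complex.* **1992**, *8*, 153–175.
11. Driscoll, T.A.; Toh, K.-C.; Trefethen, L.N. From potential theory to matrix iterations in six steps. *SIAM Rev.* **1998**, *40*, 547–578.
12. Greenbaum, A.; Pták, V.; Strakoš, Z. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.* **1996**, *17*, 465–469.
13. Nachtigal, N.M.; Reddy, S.C.; Trefethen, L.N. How fast are nonsymmetric matrix iterations? *SIAM J. Matrix Anal. Appl.* **1992**, *13*, 778–795.
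14. Chen, C.; Epperly, E.N.W.; Mahoney, M.W.; Meyer, R.A.; Urschel, J. A new angle on matrix-vector complexity. *arXiv* **2026**, arXiv:2611.31955.
15. Gear, C.W.; Kevrekidis, I.G. Projective methods for stiff differential equations: Problems with gaps in their eigenvalue spectrum. *SIAM J. Sci. Comput.* **2003**, *24*, 1091–1106.
16. Azizian, W.; Scieur, D.; Mitliagkas, I.; Lacoste-Julien, S.; Gidel, G. Accelerating smooth games by manipulating spectral shapes. In Proceedings of AISTATS, 2020.
17. Goujaud, B.; Scieur, D.; Dieuleveut, A.; Taylor, A.B.; Pedregosa, F. Super-acceleration with cyclical step-sizes. In Proceedings of AISTATS, 2022.
18. Kelner, J.; Marsden, A.; Sharan, V.; Sidford, A.; Valiant, G.; Yuan, H. Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. In Proceedings of COLT, 2022; arXiv:2111.03137.
19. Solodov, M.V.; Svaiter, B.F. A hybrid projection-proximal point algorithm. *J. Convex Anal.* **1999**, *6*, 59–70.
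20. Solodov, M.V.; Svaiter, B.F. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* **1999**, *7*, 323–345.
21. Allen-Zhu, Z. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In Proceedings of NeurIPS, 2018.
22. Chen, L.; Luo, L. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *J. Mach. Learn. Res.* **2024**, *25*.
23. Minty, G.J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **1962**, *29*, 341–346.
24. Clarke, F.H. On the inverse function theorem. *Pac. J. Math.* **1976**, *64*, 97–102.
25. Pourciau, B.H. Hadamard's theorem for locally Lipschitzian maps. *J. Math. Anal. Appl.* **1982**, *85*, 279–285.
26. John, F. Rotation and strain. *Commun. Pure Appl. Math.* **1961**, *14*, 391–413.
27. Ransford, T. *Potential Theory in the Complex Plane*; Cambridge University Press: Cambridge, UK, 1995.
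28. Widom, H. Extremal polynomials associated with a system of curves in the complex plane. *Adv. Math.* **1969**, *3*, 127–232.
29. Guzmán, C.; Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complex.* **2015**, *31*, 1–14.
30. Reehorst, E.T.; Schniter, P. Regularization by denoising: Clarifications and new interpretations. *IEEE Trans. Comput. Imaging* **2019**, *5*, 52–67.
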